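# The Reliability Function of Error-Correcting Output Codes under Worst-Case Symmetric Correlation: A Staircase in the Code Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-Correcting Output Coding (ECOC) classifies into $M$ categories with $N$ binary classifiers. For classifiers with Gaussian noise on their log-odds, Kumoi, Yagi, Kobayashi and Hirasawa showed that the excess error rate of product decoding can be exponentially small in the minimum distance under independent noise, but has a floor under class-level noise. We determine how far any code and any decoder can go when the correlation is unknown. We assume only that the Gaussian noise has variance at most $\sigma^2$ and a law invariant under relabeling of the categories.

Let the posterior have $K\ge2$ fixed dominant values, the largest being unique, and let the remaining mass be positive and within a constant factor of uniform. For $N\gg\ln^2M$, the best worst-case exponent of the excess error rate has order $\min\{N,M^{K-1}\}$. It is asymptotic to $E_tN$ when $M^t\ll N\ll M^{t+1}$ and $0\le t\le K-2$, and to $E_{K-2}\binom{M}{K-1}$ when $N\gg M^{K-1}$, with explicit constants $E_t$. These constants are attained by a decoder that knows the dominant values but not their categories. The order is attained knowing only $K$. Product decoding never exceeds order $M$. Over all posteriors with margin $\lambda$, the best worst-case exponent with unrestricted length is $\frac{M}{4\sigma^2}\ln^2\frac{1+\lambda}{1-\lambda}+O(\ln M)$.

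## 1 Introduction

ECOC assigns a binary code word to each category and trains one classifier per column of the resulting table (Dietterich and Bakiri, 1995). Its benefit depends on how the errors of these classifiers are correlated.

Kumoi et al. (2026) studied this dependence with Gaussian noise on the log-odds. Under independent noise they found the reliability function of $n$-vs-rest ($n$vR) codes, and an excess error rate doubly exponentially small in $M$ for the Exhaustive Code. For a given covariance they replaced the Hamming distance by an effective distance, which class-level noise keeps bounded. These results concern the product decoder. They leave open what can be guaranteed when the designer chooses both the code and the decoder but does not know the covariance.

We answer this question for Gaussian noise of bounded variance that treats all categories alike. Our contributions are as follows.

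(i) We construct tables and decoders that work against every such noise at once (Section 4).

(ii) For each length we construct one noise law that limits every table and every decoder, including decoders that know the law (Section 5).

(iii) Consider $K$ fixed dominant categories on a near-uniform background, and $N\gg\ln^2M$. The exponents of the two bounds agree up to a constant factor, and asymptotically when $N$ is not of the order of one of $M,\dots,M^{K-1}$ (Theorem 1). The best exponent per classifier is a nonincreasing step function of $\ln N/\ln M$, and the total exponent saturates at order $M^{K-1}$. The sharp constants use a decoder tuned to the dominant values.

(iv) Over all posteriors with a given margin, we determine the worst-case excess error rate under a bound on the column weight, up to a factor $(M-1)/\lambda$ (Theorem 2). The best exponent is linear in $M$, however long the code.

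The mechanism is a count of dimensions. Symmetric noise that hides one polynomial of degree $t$ in the entries of a column must hide about $M^t$ of them. It can do so at negligible cost in variance when $N\gg M^t$, and it cannot when $N\ll M^t$.

**Related work.** The model comes from Kumoi et al. (2023, 2026), and Theorem 2 of the latter is the closest earlier result. Our hard noise laws extend its class-level noise to groups of categories. Kumoi (2026) showed that noiseless product decoding is consistent exactly on unions of $n$vR codes. Nguyen et al. (2021) bounded the error of hard decisions that share one pairwise correlation and have no higher-order correlations. Designing against a least favorable covariance is classical in robust detection (Kassam and Poor, 1985).

We use the Johnson scheme (Delsarte, 1973) and the idea of comparing a slice of the cube with a product measure (Filmus and Mossel, 2015). A staircase with the same dimension count appears in kernel regression, where between $d^t$ and $d^{t+1}$ samples in dimension $d$ fit the polynomials of degree $t$ (Ghorbani et al., 2021; Misiakiewicz, 2022). There the kernel and the sampling law are given. Here the covariance is adversarial, the design is optimized, and the quantity of interest is an error exponent.

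## 2 Problem Setting

### 2.1 Code word tables and decoders

The categories are $[M]=\{1,\dots,M\}$. We identify a column with its positive side $S\subset[M]$ and write $w_i(S)=1\{i\in S\}$. As in Kumoi et al. (2026), $1\le|S|\le M/2$, the columns $S_1,\dots,S_N$ of a table define distinct partitions, and the code words are distinct.

For a posterior $\theta$ with positive entries, the classifier of column $S$ outputs the log-odds
$$y_S=m_\theta(S)+\varepsilon_S,\qquad m_\theta(S)=\operatorname{logit}\sum_{i\in S}\theta_i,\qquad \operatorname{logit}x=\ln\frac{x}{1-x}.$$
A *decoder* is any measurable rule that maps $(y_{S_1},\dots,y_{S_N})$ to a category $\hat\imath$. Its excess error rate is $\Delta=\max_i\theta_i-\mathbb E\,\theta_{\hat\imath}$. The *product decoder* maximizes $\sum_jw_i(S_j)y_{S_j}$ over $i$. We write $Q$ for the standard normal tail.

**Definition 1 (Symmetric noise).** The class $\mathcal G_\sigma$ consists of the centered Gaussian vectors $(\varepsilon_S)$, indexed by all possible columns, with $\operatorname{Var}\varepsilon_S\le\sigma^2$ and
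$$\operatorname{Cov}(\varepsilon_{\pi S},\varepsilon_{\pi T})=\operatorname{Cov}(\varepsilon_S,\varepsilon_T)\quad\text{for every permutation }\pi\text{ of }[M].$$

The independent, common-mode and class-level models of Kumoi et al. (2026) all belong to $\mathcal G_\sigma$ when their variances are at most $\sigma^2$.

### 2.2 Posteriors and the exponents

Fix $K\ge2$, a *profile* $h_1>h_2\ge\dots\ge h_K>0$ with $r=1-\sum_ih_i>0$, and $\beta\ge1$. A *placement* is an injection $a:[K]\to[M]$. The family $\Theta_M$ consists of the posteriors for which, for some placement $a$,
$$\theta_{a(i)}=h_i\quad(i\le K),\qquad \frac1\beta\le\frac{(M-K)\theta_k}{r}\le\beta\quad(k\notin a([K])).$$

**Definition 2 (Minimax excess error rate).**
$$\Delta^*(M,N)=\inf_{\text{table, decoder}}\ \sup_{\varepsilon\in\mathcal G_\sigma,\ \theta\in\Theta_M}\Delta,$$
where the table has at most $N$ columns.

Limits are taken as $M\to\infty$ with $h,\beta,\sigma$ fixed, and $A\ll B$ means $A/B\to0$.

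For $p\in[0,1/2]$ put $q=1-p$. Let $\mu_p$ be the law of independent Bernoulli($p$) variables $w_i$, with norm $\|\cdot\|_p$ and covariance $\operatorname{Cov}_p$. Every function $f$ of finitely many $w_i$ has a unique expansion
$$f=\sum_Af_A\chi_A,\qquad \chi_A=\prod_{i\in A}(w_i-p).$$
The $\chi_A$ are orthogonal and $\|\chi_A\|_p^2=(pq)^{|A|}$. The coefficient $f_A$ is the $\mu_p$-mean of the mixed difference of $f$ in the coordinates $A$, so $|f_A|\le2^{|A|}\max|f|$. We write $P_{>t}f$ for the sum of the terms with $|A|>t$.

Let $G(\alpha)=\operatorname{logit}(h_1+\alpha)-\operatorname{logit}(h_2+\alpha)$, and define $g_A(p)$ by
$$G\Big(pr+\sum_{i=3}^Kh_iw_i\Big)=\sum_{A\subseteq\{3,\dots,K\}}g_A(p)\,\chi_A .$$
For $0\le t\le K-2$, set
$$F_t(p)=2\sum_{|A|\ge t}(pq)^{|A|+1}g_A(p)^2,\qquad E_t=\frac1{8\sigma^2}\max_{0\le p\le1/2}F_t(p).\tag{1}$$
Clearly $E_0\ge E_1\ge\dots\ge E_{K-2}$. Lemma 3 shows that $E_{K-2}>0$.

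## 3 Equivalent Channel

### 3.1 The levels of the noise

Let $X_n$ be the set of columns of weight $n\le M/2$, with the uniform law and its norm $\|\cdot\|$. We use the following facts about the Johnson scheme (Delsarte, 1973; see also Filmus and Mossel, 2015).

- There is an orthogonal decomposition $L^2(X_n)=V_0\oplus\dots\oplus V_n$ into permutation-invariant subspaces of dimensions $D_\ell=\binom M\ell-\binom M{\ell-1}$.
- $V_0\oplus\dots\oplus V_t$ consists of the polynomials of degree at most $t$ in the $w_i$.
- A matrix whose entries depend only on $|S\cap T|$ acts as a scalar on each $V_\ell$.

Let $\Pi_\ell$ be the projection onto $V_\ell$, and $\Pi_{>t}=\sum_{\ell>t}\Pi_\ell$. Let $\phi_\ell(S)\in\mathbb R^{D_\ell}$ list the values at $S$ of an orthonormal basis of $V_\ell$, divided by $\sqrt{D_\ell}$. With $|\cdot|$ the Euclidean norm and $e$ any unit vector,
$$|\phi_\ell(S)|=1,\qquad \mathbb E\langle\phi_\ell,e\rangle^2=\frac1{D_\ell},\qquad |\mathbb E\,v\phi_\ell|^2=\frac{\|\Pi_\ell v\|^2}{D_\ell}.\tag{2}$$
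The first identity holds because permutations act transitively on $X_n$. The other two follow from orthonormality.

**Lemma 1 (Variance of a linear statistic).** For $S_1,\dots,S_N\in X_n$, real numbers $v_j$, and $\varepsilon\in\mathcal G_\sigma$,
$$\operatorname{Var}\sum_jv_j\varepsilon_{S_j}\le\sigma^2\max_\ell\Big|\sum_jv_j\phi_\ell(S_j)\Big|^2 .$$

*Proof.* On $X_n$ the covariance depends only on $|S\cap T|$ and is positive semidefinite. It therefore equals $\sum_\ell c_\ell\langle\phi_\ell(S),\phi_\ell(T)\rangle$ with $c_\ell\ge0$. Taking $S=T$ gives $\sum_\ell c_\ell\le\sigma^2$. ∎

**Lemma 2 (From the slice to the product measure).** Let $n/M\to p\in(0,1/2]$, and let $f$ be a fixed function of $w_J=(w_i)_{i\in J}$, with $|J|$ fixed. Then $\Pi_{>t}f$ is a function of $w_J$, and it converges to $P_{>t}f$ on $\{0,1\}^J$.

*Proof.* The function $f-\Pi_{>t}f$ has degree at most $t$ and is invariant under the permutations that fix $J$ pointwise. Average a polynomial representing it over these permutations. On $X_n$ the result is a polynomial of degree at most $t$ in $w_J$ and $\sum_{i\notin J}w_i=n-\sum_{i\in J}w_i$, hence in $w_J$ alone.

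So $f-\Pi_{>t}f$ is the least-squares fit to $f$ by polynomials of degree at most $t$ in $w_J$, under the law of $w_J$ on $X_n$. That law converges to $\mu_p$, which has full support. ∎

### 3.2 The nearest competitor

For a placement $a$ and $p\in(0,1/2]$, define the idealized signal and its signed coefficients by
$$m_a=\operatorname{logit}\Big(pr+\sum_{i=1}^Kh_iw_{a(i)}\Big),\qquad C_A=(-1)^{|A|+1}(m_a)_A .$$
If $a'$ is obtained from $a$ by exchanging $a(1)$ and $a(2)$, then
$$m_a-m_{a'}=(w_{a(1)}-w_{a(2)})\,G\Big(pr+\sum_{i\ge3}h_iw_{a(i)}\Big).$$
Hence $\|P_{>t}(m_a-m_{a'})\|_p^2=F_t(p)$. The next lemma says that this exchange stays the hardest alternative when any number of low degrees is removed.

**Lemma 3 (Nearest competitor).** Let $0<p\le1/2$ and $0\le t\le K-2$.

1. If $a(1)\ne b(1)$, then $\|P_{>t}(m_a-m_b)\|_p^2\ge F_t(p)$.
2. If $p<1/2$ and $H=a([K])$, then $C_H>0$, and $C_{H\setminus\{a(1)\}}<C_{H\setminus\{a(k)\}}$ for $2\le k\le K$. In particular $E_{K-2}>0$.

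The proof is in Appendix A. It combines an integral representation of the logit with a rearrangement argument.

## 4 Upper Bound: Tables That Withstand Every Symmetric Noise

**Strategy.** We draw columns of one weight at random and decode from the levels above $t$ only. These levels have dimension at least about $\binom M{t+1}$, so symmetric noise must spread thinly over them. The resulting effective length is
$$N_t=\Big(N^{-1/2}+\tbinom M{t+1}^{-1/2}\Big)^{-2}.$$

Below, $y_j=y_{S_j}$, and a bar denotes the average over the columns of the table.

**Lemma 4 (A good table).** Fix $p\in(0,1/2]$, $t\ge0$ and $B>0$. Let $n=\lfloor pM\rfloor$ and $\ln^2M\ll N\le M^K$. Let $\mathcal V$ be a set of at most $M^{2K}$ functions on $X_n$, each depending on at most $2K$ coordinates and satisfying $|v|\le B$ and $v=\Pi_{>t}v$.

For large $M$ there is a table with $N$ columns in $X_n$, chosen without reference to the profile except through $\mathcal V$, for which the statistics
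$$T(v)=\frac1N\sum_jv(S_j)(y_j-\bar y)$$
have the following properties, uniformly in $v\in\mathcal V$, $\theta\in\Theta_M$ and $\varepsilon\in\mathcal G_\sigma$.

1. If $\theta$ has placement $a$, and $v$ and $m_a$ together involve at most $2K$ coordinates, then $\mathbb E\,T(v)=\operatorname{Cov}_p(v,m_a)+o(1)$.
2. $\sqrt{\operatorname{Var}T(v)}\le\sigma(\|v\|+o(1))/\sqrt{N_t}$.

The proof is in Appendix B.

**Proposition 1 (Upper bound).** For $0\le t\le K-2$ and $\ln^2M\ll N\le M^K$,
$$\Delta^*(M,N)\le\exp\{-(E_t-o(1))N_t\}.$$

*Proof.* Let $p$ attain the maximum in (1). Then $p>0$, since $F_t(0)=0<E_t$. For each placement $b$ put $u_b=\Pi_{>t}m_b$. By Lemma 2, Lemma 4 applies to $\mathcal V=\{u_a-u_b\}$. The decoder finds a placement $b$ maximizing $T(u_b)$ and outputs $b(1)$.

Let $a$ be the true placement, let $b(1)\ne a(1)$, and put $\Gamma=\|P_{>t}(m_a-m_b)\|_p$. Since $P_{>t}m_a$ and $P_{>t}m_b$ have equal norms,
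$$\operatorname{Cov}_p\big(P_{>t}(m_a-m_b),m_a\big)=\Gamma^2/2 .$$
By Lemmas 2 and 4, the Gaussian variable $T(u_a)-T(u_b)$ has mean $\Gamma^2/2+o(1)$ and standard deviation at most $\sigma(\Gamma+o(1))/\sqrt{N_t}$. The errors are uniform, because up to relabeling there are boundedly many pairs $(a,b)$.

Lemma 3 gives $\Gamma^2\ge8\sigma^2E_t$. Hence
$$P\big(T(u_b)\ge T(u_a)\big)\le\exp\{-(E_t-o(1))N_t\}.$$
There are at most $M^K$ placements, and $\ln M\ll N_t$. The union bound and $\Delta\le P(\hat\imath\ne a(1))$ finish the proof. ∎

This decoder uses the values $h_i$. They are not needed for the order of the exponent.

**Proposition 2 (A decoder that does not know the profile).** Let $N\gg\ln^2M$. There are tables with at most $N$ columns and decoders, depending only on $M$, $N$ and $K$, with the following property. For every profile with $K$ entries and every $\beta,\sigma$, there is $c>0$ such that for large $M$,
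$$\sup_{\varepsilon\in\mathcal G_\sigma,\ \theta\in\Theta_M}\Delta\le\exp\big(-c\min\{N,M^{K-1}\}\big).$$

*Proof.* We may assume $N\le M^K$. Take $p=1/4$ and $t=K-2$, and apply Lemma 4 to the functions $\Pi_{>t}\chi_A$ with $|A|\in\{K-1,K\}$. Put
$$\hat C_A=(-1)^{|A|+1}(pq)^{-|A|}\,T(\Pi_{>t}\chi_A).$$
The decoder chooses a $K$-set $\hat H$ maximizing $\hat C_{\hat H}$. It then outputs an $i\in\hat H$ minimizing $\hat C_{\hat H\setminus\{i\}}$.

By Lemmas 2 and 4, $\hat C_A$ has mean $C_A+o(1)$ and variance $O(1/N_{K-2})$. We have $C_A=0$ unless $A\subseteq a([K])$. By Lemma 3(2), there is therefore a constant $\eta>0$ such that the decoder is correct whenever all $|\hat C_A-C_A|<\eta$. The Gaussian tail bound and a union bound over at most $2M^K$ sets prove the claim. ∎

## 5 Lower Bound: Masking the Low Degrees

**Strategy.** We compare two posteriors that differ by an exchange of their top two categories. Their difference is a polynomial in $K$ entries of the column. We hide its low-degree terms under noise shared by groups of categories, and its remaining terms under independent noise.

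**Lemma 5 (Two-point bound).** Let $\theta,\theta'$ have different MAP categories, each leading by at least $\lambda$. Suppose that on the columns of a table
$$\varepsilon_S=\sum_k\xi_k\psi_k(S),\qquad m_\theta(S)-m_{\theta'}(S)=\sum_k\eta_k\psi_k(S),$$
where the $\xi_k$ are independent standard normal variables and $\psi_k,\eta_k$ are deterministic. Then every decoder has $\Delta\ge\lambda Q(|\eta|/2)$ at $\theta$ or at $\theta'$.

*Proof.* The two output laws are the images of $\mathcal N(\eta,I)$ and $\mathcal N(0,I)$ under the same map $x\mapsto m_{\theta'}+\sum_kx_k\psi_k$. A decoder thus yields a test between these two laws, and any such test has average error at least $Q(|\eta|/2)$. Each miss of the MAP category costs at least $\lambda$. ∎

**Proposition 3 (Lower bound).**

1. If $0\le t\le K-2$ and $N\gg M^t$, then $\Delta^*(M,N)\ge\exp\{-(E_t+o(1))N\}$.
2. For every $N$, $\Delta^*(M,N)\ge\exp\{-(E_{K-2}+o(1))\binom M{K-1}\}$.

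In each part one noise law serves for all tables and decoders. For $t=0$ in part 1 it is independent noise.

*Proof.* **Step 1: the difference of the signals.** For a placement $a$, let $\theta^a\in\Theta_M$ be the posterior with uniform background. Let $a'$ exchange $a(1)$ and $a(2)$, and put $\delta_a=m_{\theta^a}-m_{\theta^{a'}}$. In this proof, for a column $S$ of weight $n$ we take $p=n/M$, and the $\chi_B(S)$ are centered at this $p$. Exactly,
$$\delta_a(S)=(w_{a(1)}-w_{a(2)})\;G\bigg(\sum_{i=3}^Kh_iw_{a(i)}+\frac{r\big(n-1-\sum_{i=3}^Kw_{a(i)}\big)}{M-K}\bigg).$$
The argument of $G$ is $pr+\sum_{i\ge3}h_iw_{a(i)}+O(1/M)$, uniformly in $n$. The function $G$ is Lipschitz on a neighborhood of $[0,1-h_1-h_2]$. Expanding in the $\chi$'s therefore gives
$$\delta_a(S)=\sum_{A\subseteq\{3,\dots,K\}}g_{A,n}\big(\chi_{a(A\cup\{1\})}(S)-\chi_{a(A\cup\{2\})}(S)\big),\tag{3}$$
where $g_{A,n}=g_A(p)+O(1/M)$ is uniformly bounded and does not depend on $a$.

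**Step 2: the masks.** For each $A\subseteq\{3,\dots,K\}$ define, with independent standard normal $\xi^A_B$,
$$\zeta^A_S=g_{A,|S|}\sum_{B\subseteq[M],\ |B|=|A|+1}\xi^A_B\,\chi_B(S).$$
The law of $\zeta^A$ is invariant under relabeling. Since $\sum_{i=1}^M(w_i-p)^2=Mpq$,
$$\operatorname{Var}\zeta_S^A\le g_{A,n}^2\,\frac{(Mpq)^{|A|+1}}{(|A|+1)!}.\tag{4}$$
If the noise contains $\tau\zeta^A$, then the $A$-term of (3) is produced by shifting two of the $\xi^A_B$ by $\pm1/\tau$. That term contributes $2/\tau^2$ to $|\eta|^2$ in Lemma 5.

**Step 3: part 1.** With further independent standard normal $\xi_S$, take
$$\varepsilon_S=\tau\sum_{|A|<t}\zeta_S^A+\sigma_0\xi_S,\qquad\tau^{-2}=\sqrt{NM^t}.$$
By (4), the first term has variance $O(\sqrt{M^t/N})=o(1)$. So $\varepsilon\in\mathcal G_\sigma$ for some $\sigma_0^2=\sigma^2-o(1)$. The terms of (3) with $|A|<t$ contribute $O(\sqrt{NM^t})=o(N)$ to $|\eta|^2$.

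Let $R_a$ be the sum of the other terms of (3). It is uniformly bounded. Shifting the $\xi_{S_j}$ produces it and contributes $\sum_jR_a(S_j)^2/\sigma_0^2$.

Now choose $a$ uniformly at random. For any fixed column $S$, the vector $(w_{a(i)}(S))_{i\le K}$ is a sample without replacement, so its law is within $K^2/M$ of $\mu_p$ in total variation. Thus
$$\mathbb E_aR_a(S)^2=F_t(p)+O(1/M)\le8\sigma^2E_t+O(1/M).$$
Consequently every table with at most $N$ columns has a placement $a$ with $|\eta|^2\le(8E_t+o(1))N$. Lemma 5 and $\ln Q(x)\sim-x^2/2$ prove part 1.

**Step 4: part 2.** Let $A^*=\{3,\dots,K\}$, and take
$$\varepsilon=\tau\sum_{A\ne A^*}\zeta^A+\tau_*\zeta^{A^*},\qquad\tau^{-2}=M^{K-3/2}.$$
The first term has variance $O(M^{-1/2})$ and contributes $O(M^{K-3/2})$ to $|\eta|^2$. By (1) and (4),
$$\operatorname{Var}\zeta_S^{A^*}\le(4\sigma^2E_{K-2}+o(1))\tbinom M{K-1}.$$
So $\varepsilon\in\mathcal G_\sigma$ for some $\tau_*^{-2}=(4E_{K-2}+o(1))\binom M{K-1}$. Then $|\eta|^2=(8E_{K-2}+o(1))\binom M{K-1}$ for every table, and Lemma 5 applies. ∎

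## 6 Main Theorem and Specific Codes

**Theorem 1 (Reliability under worst-case symmetric correlation).** Fix $h$, $\beta$ and $\sigma$ as in Section 2, and let $M\to\infty$ with $N\gg\ln^2M$.

1. **Staircase.** If $0\le t\le K-2$ and $M^t\ll N\ll M^{t+1}$, then
$$\frac{-\ln\Delta^*(M,N)}{N}\to E_t .$$
2. **Saturation.** If $N\gg M^{K-1}$, then
$$\frac{-\ln\Delta^*(M,N)}{\binom M{K-1}}\to E_{K-2}.$$
3. **Order at all these lengths.**
$$\frac{E_{K-2}}4-o(1)\le\frac{-\ln\Delta^*(M,N)}{\min\{N,\binom M{K-1}\}}\le E_0+o(1).$$

*Proof.* In Proposition 1 we use $\min\{N,M^K\}$ columns. In part 1, $N_t\sim N$, and Proposition 3(1) matches. In part 2, $N_{K-2}\sim\binom M{K-1}$, and Proposition 3(2) matches. For part 3, the left inequality follows from $N_{K-2}\ge\frac14\min\{N,\binom M{K-1}\}$. The right one follows from Proposition 3(1) with $t=0$ and Proposition 3(2). ∎

For $\ln^2M\ll N\ll M$, independent noise is already asymptotically least favorable, so symmetric correlation costs nothing in the exponent.

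### 6.1 Uniformly over posteriors with a margin

For $0<\lambda<1$, let $\Omega(\lambda)$ be the set of positive posteriors whose largest entry, in any position, exceeds all others by at least $\lambda$. Put
$$L=\ln\frac{1+\lambda}{1-\lambda},\qquad d^*(n)=\frac{2n(M-n)}M .$$

**Theorem 2 (Column weight replaces Hamming distance).** Let $M\ge3$ and $1\le n\le M/2$.

1. If $n<M/2$, the $n$vR code, whose columns are all of $X_n$, satisfies under product decoding
$$\sup_{\mathcal G_\sigma,\ \Omega(\lambda)}\Delta\le(M-1)\,Q\big(L\sqrt{d^*(n)}/\sigma\big).$$
2. For every table with column weights at most $n$, and every decoder,
$$\sup_{\mathcal G_\sigma,\ \Omega(\lambda)}\Delta\ge\lambda\,Q\big(L\sqrt{d^*(n)}/\sigma\big).$$

Hence the best worst-case exponent over all tables and decoders is $L^2M/(4\sigma^2)+O(\ln M)$.

*Proof.* (1) The code has $N=\binom Mn$ and distance $d=2\binom{M-2}{n-1}$, so $(M-1)d/N=d^*(n)$. Let $i$ be the MAP category, $k\ne i$, and $v=w_i-w_k\in V_1$. The score difference is $\sum_Sv(S)y_S$.

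Its mean is a sum of $d/2$ terms $\operatorname{logit}(\theta_i+\alpha)-\operatorname{logit}(\theta_k+\alpha)$. Each is at least $2L$, since an increment of the logit over an interval of given length is smallest when the interval is centered at $1/2$ (this is Lemma 1 of Kumoi et al., 2026). So the mean is at least $dL$.

By Lemma 1 and (2), the variance is at most $\sigma^2N^2\|v\|^2/(M-1)=\sigma^2d^2/d^*(n)$. The union bound over $k$ gives the claim.

(2) Take $K=2$, $h_1-h_2=\lambda$, and a uniform background of small mass $r$. The two placements of $h_1,h_2$ on categories $1,2$ give posteriors in $\Omega(\lambda)$. On a column of weight $s$ their signals differ by $g_s(w_1-w_2)$, where $g_s=G(r(s-1)/(M-2))$. Let $g=\max_{s\le n}g_s$, and set
$$\varepsilon_S=\tau g_{|S|}\sum_{i=1}^M\xi_i\Big(w_i(S)-\frac{|S|}M\Big),\qquad\tau^2=\frac{2\sigma^2}{g^2d^*(n)},$$
for $|S|\le n$, with $\varepsilon_S=0$ otherwise. At weight $s\le n$ the variance is $\tau^2g_s^2\,s(M-s)/M\le\sigma^2$, so $\varepsilon\in\mathcal G_\sigma$. Lemma 5 applies with $|\eta|^2=2/\tau^2=g^2d^*(n)/\sigma^2$. Finally, $g\to2L$ as $r\to0$.

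For the last statement, use $d^*(n)\le M/2$ in part 2, and $d^*(\lfloor(M-1)/2\rfloor)\ge M/2-2/M$ in part 1. ∎

### 6.2 Specific codes and decoders

**2vR.** The Hamming distance is $2(M-2)$ for $M\ge5$, but $d^*(2)<4$. Over $\Omega(\lambda)$, no decoder makes the worst-case excess error rate of this code vanish. The same holds for any family of bounded column weight.

**Exhaustive.** Under independent noise the exponent has order $2^M$ (Kumoi et al., 2026). By Theorem 2, no decoder can guarantee more than order $M$ over $\mathcal G_\sigma$ and $\Omega(\lambda)$.

**Product decoder.** Consider the class-level model of Kumoi et al. (2026) with independent variance $\sigma^2/2$, class variance $\sigma^2/M$ and no common mode. It lies in $\mathcal G_\sigma$. Their Theorem 2(2) gives, for every table under product decoding,
$$\Delta\ge(h_1-h_2)\,Q\Big(\frac{\sqrt{2M}}{\sigma}\ln\frac{1-h_2}{h_2}\Big)\qquad\text{on }\Theta_M\text{ for large }M.$$
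The worst-case exponent of product decoding is thus $O(M)$. For $K\ge3$, Proposition 2 improves this to order $M^{K-1}$.

**Three dominant categories.** For $K=3$, formula (1) reads
$$E_0=\max_{p\le1/2}\frac{pq\,[\,qG(pr)^2+pG(pr+h_3)^2\,]}{4\sigma^2},\qquad E_1=\max_{p\le1/2}\frac{(pq)^2[\,G(pr+h_3)-G(pr)\,]^2}{4\sigma^2}.$$
Here $E_0>E_1>0$. The exponent is asymptotic to $E_0N$ for $\ln^2M\ll N\ll M$, to $E_1N$ for $M\ll N\ll M^2$, and to $E_1M^2/2$ for $N\gg M^2$.

## 7 Discussion: The Scope of the Bounds

*(i) More dominant categories help.* A third dominant category raises the saturation level from order $M$ to order $M^2$. The logit is nonlinear, so the order of the top two categories also shows in their interactions with the third. Symmetric noise cannot mask these interactions without masking those of all pairs.

*(ii) Symmetry cannot be dropped.* Without it, one may take $\varepsilon=\sigma\xi\,\delta_a/\max|\delta_a|$ with a single standard normal $\xi$. Lemma 5 then gives a constant floor for every table and decoder.

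*(iii) What is not proved.* When $N$ has the order of one of $M,\dots,M^{K-1}$, we obtain the exponent only up to a constant factor. We do not show that the constants $E_t$ can be attained without knowing the profile. The upper bounds of Section 4 require the background to be within a constant factor of uniform, and $K$ to be fixed. All results assume additive Gaussian noise on the log-odds, and we have not tested the decoders on trained classifiers.

## 8 Conclusion

Against unknown symmetric Gaussian correlation of bounded variance, the best exponent over all posteriors with a fixed margin is linear in $M$. For $K$ dominant categories on a near-uniform background and $N\gg\ln^2M$, it has order $\min\{N,M^{K-1}\}$. Each time the length passes a power of $M$, the noise can remove one more degree of the signal, and the constants $E_t$ measure what remains. The exact exponent at the transitions is open.

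## Appendix A. Proof of Lemma 3 (nearest competitor)

**Step 1: an integral for the coefficients.** Let $J$ be a finite set of categories, and let $x\in[0,\infty)^J$ have sum $1-r$. Put
$$f_x=\operatorname{logit}\Big(pr+\sum_{i\in J}x_iw_i\Big),\qquad C_A(x)=(-1)^{|A|+1}(f_x)_A .$$
Write $Y=pr+\sum_ix_iw_i$, so that $1-Y=qr+\sum_ix_i(1-w_i)$. Frullani's integral gives
$$f_x=\int_0^\infty\big(e^{-s(1-Y)}-e^{-sY}\big)\frac{ds}s .$$
With $z_i=1-e^{-sx_i}\in[0,1)$, we have
$$e^{-sx_iw_i}=(1-pz_i)-z_i(w_i-p),\qquad e^{-sx_i(1-w_i)}=(1-qz_i)+z_i(w_i-p).$$
Let $U_p(I)=e^{-spr}\prod_{l\in I}(1-pz_l)$, and define $U_q(I)$ with $q$ in place of $p$. Then $U_p(I)\ge U_q(I)>0$, and the first inequality is strict for $p<1/2$ and $s>0$. Multiplying out, for $A\ne\emptyset$,
$$C_A(x)=\int_0^\infty\prod_{l\in A}z_l\;\big[U_p(J\setminus A)-(-1)^{|A|}U_q(J\setminus A)\big]\frac{ds}s.\tag{5}$$

Now let $A$ be any set, possibly empty, let $i,k\notin A$ be distinct, and put $I=J\setminus(A\cup\{i,k\})$. The identity $z_i(1-pz_k)-z_k(1-pz_i)=z_i-z_k$ holds with $q$ in place of $p$ as well. Hence
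$$C_{A\cup\{i\}}(x)-C_{A\cup\{k\}}(x)=\int_0^\infty(z_i-z_k)\prod_{l\in A}z_l\;\big[U_p(I)+(-1)^{|A|}U_q(I)\big]\frac{ds}s.\tag{6}$$
The brackets are nonnegative. So (6) is nonnegative whenever $x_i\ge x_k$.

**Step 2: part 2.** Take $J=H$ and $x_{a(i)}=h_i$. For $p<1/2$ the brackets are positive, so (5) gives $C_H>0$. Applying (6) to the pair $a(1),a(k)$ with $A=H\setminus\{a(1),a(k)\}$ gives the strict inequalities. For $k=2$ this difference equals $|g_{\{3,\dots,K\}}(p)|$. Thus $E_{K-2}>0$.

**Step 3: removing an inversion.** Let $x'$ be a rearrangement of $x$. Suppose that $x_i\ge x_k$ and $x'_i\le x'_k$, and let $x''$ be $x'$ with these two entries exchanged. Only sets containing exactly one of $i,k$ change their coefficient. Therefore, in $L^2(\mu_p)$,
$$\begin{aligned}&\langle P_{>t}f_x,\ P_{>t}(f_{x''}-f_{x'})\rangle\\&\quad=\sum_{\substack{A\not\ni i,k\\|A|\ge t}}(pq)^{|A|+1}\big[C_{A\cup\{i\}}(x)-C_{A\cup\{k\}}(x)\big]\big[C_{A\cup\{k\}}(x')-C_{A\cup\{i\}}(x')\big].\end{aligned}$$
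By (6) every term is nonnegative. All rearrangements $x'$ give the same norm $\|P_{>t}f_{x'}\|_p$. Hence the exchange does not increase the distance to $P_{>t}f_x$.

**Step 4: part 1.** Take $J=a([K])\cup b([K])$, labeled so that $m_a=f_x$ with $x=(h_1,\dots,h_K,0,\dots,0)$. Then $m_b=f_{x'}$ for a rearrangement $x'$ whose largest entry is at a position $k\ne1$.

If $k>2$, exchange positions $2$ and $k$ of $x'$. Then sort the positions $1,3,4,\dots$ into nonincreasing order by exchanging inverted pairs. Each exchange is of the kind treated in Step 3. The final vector is $(h_2,h_1,h_3,\dots,h_K,0,\dots,0)$, for which the squared distance is $F_t(p)$. ∎

## Appendix B. Proof of Lemma 4 (a good table)

Draw $S_1,\dots,S_N$ independently and uniformly from $X_n$. We show that all the required properties hold with probability tending to one.

**Step 1: pattern frequencies.** On $X_n$, the law of $w_J$ for $|J|\le2K$ is within $O(1/M)$ of $\mu_p$. By Hoeffding's inequality, the empirical frequency of a given pattern deviates from its mean by more than $N^{-1/4}$ with probability at most $2e^{-2\sqrt N}$. Since $\sqrt N\gg\ln M$, a union bound gives, with probability $1-o(1)$:

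$$\text{for all }|J|\le2K,\text{ the empirical law of }w_J\text{ is }\mu_p+o(1).\tag{7}$$

In particular, the code words are distinct. Two columns define the same partition with total probability at most $N^2/\binom Mn=o(1)$. So the draw is a valid table.

**Step 2: the mean.** This step uses only (7). Let $\theta\in\Theta_M$ have placement $a$, and let $\alpha_j=\sum_{i\notin a([K])}\theta_iw_i(S_j)$. By (7), the empirical mean of $(w_i-p)(w_k-p)$ is $o(1)$, uniformly in $i\ne k$. Hence
$$\frac1N\sum_j(\alpha_j-pr)^2\le\sum_{i\notin a([K])}\theta_i^2+o(1)\,r^2=o(1).$$
Each side of each column has posterior mass at least $(n-K)r/(\beta(M-K))$, which is bounded away from zero. The argument of the logit in $m_a$ lies in $[pr,1-qr]$. The logit is Lipschitz on a compact interval containing all these values, so
$$\frac1N\sum_j|m_\theta(S_j)-m_a(S_j)|=o(1).$$
Since $T(v)=\frac1N\sum_j(v(S_j)-\bar v)y_j$, part 1 follows from (7).

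**Step 3: concentration in each level.** We use the following form of Talagrand's inequality (Bousquet, 2002). Let $Y_1,\dots,Y_N$ be i.i.d. centered Euclidean vectors with $|Y_j|\le R$. Put $Z=|\sum_jY_j|$ and $\nu=N\sup_{|e|=1}\mathbb E\langle Y_1,e\rangle^2$. Then, with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{2x(\nu+2R\,\mathbb EZ)}+Rx/3 .$$

We also need a bound on the dimensions. We have $D_\ell=\binom M\ell\frac{M-2\ell+1}{M-\ell+1}$. This is asymptotic to $\binom M\ell$ for $\ell=t+1,t+2$, and it is at least $\binom M{t+3}/M$ for $t+3\le\ell\le n$. Thus
$$\min_{t<\ell\le n}D_\ell\ge(1-o(1))\tbinom M{t+1}.\tag{8}$$
The case $t=0$ gives $D_\ell\ge(1-o(1))M$ for all $\ell\ge1$.

For $1\le\ell\le n$ and $v\in\mathcal V\cup\{1\}$, take $Y_j=v(S_j)\phi_\ell(S_j)-\mathbb E\,v\phi_\ell$. By (2), $R=O(1)$, $\nu=O(N/M)$ and $\mathbb EZ\le\sqrt N\|v\|$. Choose $x=(2K+2)\ln M$. Since $x\ll M$ and $x\ll\sqrt N$, the two deviation terms are $o(\sqrt N)$.

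There are $O(M^{2K+1})$ pairs $(v,\ell)$. So with probability $1-o(1)$, all of them satisfy
$$\Big|\sum_jv(S_j)\phi_\ell(S_j)\Big|\le\frac{N\|\Pi_\ell v\|}{\sqrt{D_\ell}}+\sqrt N\,(\|v\|+o(1)).\tag{9}$$

**Step 4: the variance.** Let $v\in\mathcal V$. It has mean zero on $X_n$, so $\bar v=o(1)$ by (7). We bound $\big|\sum_j(v(S_j)-\bar v)\phi_\ell(S_j)\big|$ for every $\ell$.

For $\ell=0$ it vanishes, because $\phi_0$ is constant. For $\ell\ge1$, (9) applied to the constant function gives $|\bar v\sum_j\phi_\ell(S_j)|=o(\sqrt N)$. Now apply (9) to $v$, using $\Pi_\ell v=0$ for $\ell\le t$ and (8) for $\ell>t$. This yields
$$\Big|\sum_j(v(S_j)-\bar v)\phi_\ell(S_j)\Big|\le N(\|v\|+o(1))\Big(N^{-1/2}+\tbinom M{t+1}^{-1/2}\Big).$$
Lemma 1 turns this into part 2, simultaneously for all $\varepsilon\in\mathcal G_\sigma$. ∎
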